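\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,framed}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\eps}{\varepsilon}
\newcommand{\Lap}{\operatorname{Lap}}
\newcommand{\defect}{\operatorname{defect}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\Hel}{\mathsf{H}}
\newcommand{\Exc}{\mathsf{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Qsec}{Q_{\mathrm{secret}}}
\newcommand{\Surv}{\mathsf{Survivors}}

\title{Promises, Promises:\\ The Price of Privacy Against Adaptive Analysts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
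An analyst promises that her queries are fixed in advance. We owe her accurate answers if she keeps the promise, but we owe the individuals in the dataset differential privacy even if she breaks it. What does this protection cost? Under pure differential privacy it is free, and the known separations between online and adaptive queries are failures of accuracy alone. We show that under $(\eps,\delta)$-differential privacy, on datasets of $n$ rows, it costs a $(\log n)$-th root of $\delta$.
\begin{itemize}
\item {\em The price must sometimes be paid.} There is a family of search queries of which $1/\delta$ many can be answered with $(\eps,\delta)$-privacy against non-adaptive analysts. Against adaptive analysts, even a constant number forces $\delta$ up to $\delta^{O(1/\log n)}$, although accuracy is still required only on fixed sequences.
\item {\em For small $\eps$, it is never higher.} If $\eps\le c/\log^3(1/\delta)$, then every mechanism for $k$ queries that is $(\eps,\delta)$-private against non-adaptive analysts can be made $(1,O(k)\delta^{\Omega(1/\log n)})$-private against adaptive ones. It uses the same dataset and is almost unchanged on each fixed sequence.
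\end{itemize}
Both results extend to continual observation, where they address a question of Bun, Gaboardi, and Wagaman.
\end{abstract}

\newpage
\tableofcontents
\newpage

\section{Introduction}

\emph{Differential privacy}~\cite{DMNS06} limits what the answers to a sequence of queries can reveal about one row of a dataset. Bun, Steinke, and Ullman~\cite{BSU17} showed that the number of queries one can answer depends on how they arrive. In their \emph{online} model the analyst fixes the queries beforehand and reveals them one at a time. In their \emph{adaptive} model she chooses each query after seeing the earlier answers. They separated these models exponentially using correlated vector queries.

Passing from the first model to the second strengthens two requirements at once:
\begin{itemize}
\item {\em Accuracy:} the answers must be correct even when the analyst adapts.
\item {\em Privacy:} the transcript must be private even when the analyst adapts.
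\end{itemize}
These requirements protect different people. An analyst who adapts against instructions can be left to bear the resulting errors. The individuals in the dataset have no control over her behavior. So there is a natural model between the two, in which accuracy is owed only on fixed sequences and privacy is owed against everyone. Is it harder than the online model, and by how much?

Existing separations do not tell us. Pure differential privacy can be checked one transcript at a time, so it holds against adaptive analysts as soon as it holds against non-adaptive ones~\cite{DMRST22}. The mechanism for correlated vector queries is purely private, as is the mechanism in the recent separation for continual observation~\cite{BGW26}. Both therefore lie in the intermediate model. For $\delta>0$, Denisov et al.~\cite{DMRST22} showed that a \emph{particular mechanism} can lose its privacy: for instance, it may publish a random password and reveal the data to anyone who repeats it. But that mechanism is easily repaired. We want to know whether some \emph{task} admits no repair.

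We show that such tasks exist, and we bound how bad they can be.

\subsection{Our Results}

Call a mechanism \emph{obliviously private} if it is private for every fixed sequence of queries, and \emph{adaptively private} if it is private for every adaptive analyst. Throughout the paper, accuracy refers only to fixed sequences.

\begin{theorem}[Informal]\label{thm:intro-sep}
For every constant $\eps>0$, every large $n$, and every integer $1\le r\le n^{1/4}$, there is a family of search queries on datasets of $n$ rows such that
\begin{enumerate}
\item an $(\eps,n^{-r})$-obliviously private mechanism accurately answers $n^r$ queries, but
\item no $(1,2^{-Cr})$-adaptively private mechanism accurately answers $C$ queries, where $C$ depends only on $\eps$.
\end{enumerate}
\end{theorem}

At the top of this range, the same privacy parameters allow $2^{n^{\Omega(1)}}$ queries in one model and $O(1)$ in the other. At the bottom, any inverse-polynomial $\delta$ degrades to a constant. The failure is a concrete one. Against any accurate and obliviously private mechanism, an adaptive analyst can name $O(r)$ rows in advance and, with probability $9/10$, extract an $n$-bit secret that appears in no other row. Together with~\cite{BSU17}, this places the intermediate model strictly between the online and adaptive models.

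Theorem~\ref{thm:intro-sep} turns $n^{-r}$ into $2^{-O(r)}$. Our second result shows that this is the right exchange rate.

\begin{theorem}[Informal]\label{thm:intro-comp}
Let $M$ be any $(\eps,\delta)$-obliviously private mechanism for $k$ queries on $n$ rows, with $\eps\le c/\log^3(1/\delta)$ for a small constant $c$. Then there is a $(1,\delta')$-adaptively private mechanism $M'$, with
$$\delta'=O(k)\cdot\delta^{\Omega(1/\log n)},$$
whose answers on every dataset and every fixed sequence are within statistical distance $\delta'$ of those of $M$.
\end{theorem}

This theorem assumes nothing about the queries or the size of the data universe, and it uses no additional rows. The separation persists for $\eps$ as small as $n^{-1/10}$, where the two theorems meet (Corollary~\ref{cor:tight}). For example, to guarantee adaptive $(1,1/n)$-privacy for $n$ queries, it is necessary and sufficient to start from $\delta=n^{-\Theta(\log n)}$. In particular, a negligible $\delta$ need not be enough.

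The closest question we know of concerns continual observation, where the data arrive over time~\cite{JRSS23}. Bun, Gaboardi, and Wagaman~\cite[\S1.3]{BGW26} ask whether some problem forces every accurate, obliviously private algorithm to be blatantly non-private on adaptive streams. Section~\ref{sec:continual} carries both theorems to that setting. The answer is yes for inverse-polynomial $\delta$, if the extraction of a secret described above is taken as the meaning of ``blatant.'' It is no when $\eps$ and $\delta$ are small enough for Theorem~\ref{thm:intro-comp} to give a small $\delta'$.

Like the separation of the online and adaptive models in~\cite{BSU17}, ours uses search queries. For linear queries on sufficiently large datasets, Nikolov and Tang~\cite{NT26} show that the optimal errors in those two models agree up to polylogarithmic factors, which depend on the size of the universe. We do not know whether the restriction on $\eps$ or the factor $k$ in Theorem~\ref{thm:intro-comp} is needed, and our transformation is not computationally efficient.

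\subsection{Techniques}

\subsubsection*{Separating Oblivious and Adaptive Privacy}

Suppose that every group of $d$ rows shares its own secret. Revealing the secret of a \emph{specified} group requires $\delta\ge e^{-O(d)}$, by group privacy. We observe that revealing the secret of a \emph{random} group is possible with $\delta=n^{-\Omega(d)}$. In the manner of propose-test-release~\cite{DL09}, we first check that the copies of all secrets agree after discarding a few rows. We then decode by majority. One row can affect the result only if about half of the random group lies among those few rows.

Now let the two parties choose the group together. The analyst supplies a permutation $\pi$, the mechanism supplies a key $y$, and the group is $\pi(y)$. A single random key makes every group random if the permutations are fixed in advance. But an analyst who has seen the key can steer it wherever she likes. The mechanism cannot detect this, since a permutation aimed at a random target is itself uniformly random.

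The mechanism could defend itself by using a new key each time. To prevent that, we make it attach a bit of information about the data to each key. The tracing argument of Boneh and Shaw~\cite{BS98}, used for privacy lower bounds as in~\cite{BUV14}, then forces a key to repeat.

\subsubsection*{Making a Mechanism Adaptively Private}

One would like to stop $M$ just before it leaks. However, if a query would expose one individual, stopping exposes her too. We must instead continue as though she were absent.

We therefore track how $M$ would behave after erasing each small set of rows. A set \emph{survives} as long as erasing a few more rows would have made little difference. There are $n^{O(r)}$ sets of size $O(r)$, so on a fixed sequence they are all likely to survive when $\delta\le n^{-O(r)}$. The size of the smallest survivor has sensitivity one, and we use the sparse vector technique~\cite[\S3.6]{DR14} to halt when it becomes large. Searching for stable subsets in this way comes from work on one-shot computations by Kohli and Laskowski~\cite{KL23}, Ghazi et al.~\cite{GKKMMZ23}, and Linder et al.~\cite{LRSS25}.

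Interaction creates a new difficulty. The analyst can eliminate survivors one at a time, and each of $n^{\Omega(r)}$ changes of survivor may cost privacy. Our remedy is to answer each query using a fresh, uniformly random survivor. The $m$-th longest-lived set then never has weight above $1/m$, so the total cost is a harmonic sum. A martingale bound of the kind used for privacy filters~\cite{RRUV16,WRRW23} completes the proof.

\section{Preliminaries}

\subsection{Datasets and Differential Privacy}

A dataset is a tuple $x\in X^n$ of rows. We write $x\sim x'$ when two datasets agree outside one row. Distributions $P,Q$ are \emph{$(\eps,\delta)$-close} if $P(S)\le e^\eps Q(S)+\delta$ and $Q(S)\le e^\eps P(S)+\delta$ for every event $S$. An algorithm is $(\eps,\delta)$-differentially private if its outputs on any $x\sim x'$ are $(\eps,\delta)$-close. Iterating this inequality gives \emph{group privacy}: on datasets that differ in at most $t$ rows, the outputs are $(t\eps,\,te^{t\eps}\delta)$-close.

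The distribution $\Lap(b)$ has density $e^{-|z|/b}/2b$. Adding $\Lap(1/\eps)$ to a function of sensitivity one is $(\eps,0)$-differentially private~\cite{DMNS06}.

\subsection{Models of Interactive Queries}

A \emph{search query} specifies, for every dataset, which answers are correct. Answers come from a countable set. A mechanism holds $x$, receives queries $q_1,\dots,q_k$, and returns $a_j$ before receiving $q_{j+1}$. It is described by the conditional distributions
$$M_x(\,\cdot\mid q_1,a_1,\dots,q_{j-1},a_{j-1},q_j)$$
of its next answer. We set these to a fixed distribution on histories of probability zero.

\begin{definition}[Oblivious and Adaptive Privacy]
A mechanism is \emph{$(\eps,\delta)$-obliviously private} if its transcript is an $(\eps,\delta)$-differentially private function of $x$ for every fixed sequence of queries. It is \emph{$(\eps,\delta)$-adaptively private} if this holds for every analyst who chooses each query as a function of the preceding transcript.
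\end{definition}

By conditioning on the analyst's coins, each guarantee extends to randomized analysts of the same kind.

\begin{definition}[Accuracy]
A mechanism \emph{answers $k$ queries from a family $Q$ with failure probability $\beta$} if, for every dataset and every fixed sequence in $Q^k$, all its answers are correct with probability at least $1-\beta$.
\end{definition}

\section{A Separation Between Oblivious and Adaptive Privacy}\label{sec:sep}

In this section $n$ is sufficiently large, $n^{-1/10}\le\eps\le1$, and $r$ is an integer with $1\le r\le n^{1/4}$. Set
$$d=8r-1,\qquad h=\lceil 24/\eps\rceil,\qquad k_0=\lceil 2h^4\ln(300h)\rceil .$$
Note that $k_0=O(n^{2/5}\log n)$, and that $k_0$ is constant when $\eps$ is.

Let $\cG$ be the collection of $d$-element subsets of $[n]$, which we call \emph{groups}. Row $i$ consists of two tables, $c_i:\cG\to\{0,1\}$ and $w_i:\cG\to\{0,1\}^n$. A dataset is \emph{consistent} if, for every group $g$, the strings $w_i(g)$ with $i\in g$ are all equal. Their common value $w(g)$ is the \emph{secret} of $g$.

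\begin{definition}[Shared Secret Queries]
The family $\Qsec$ has one query for every permutation $\pi$ of $\cG$. An answer is a triple $(y,b,z)\in\cG\times\{0,1\}\times\{0,1\}^n$, and we call $y$ its \emph{key}. On a consistent dataset, the answer is correct when
$$b\in\{c_1(y),\dots,c_h(y)\}\qquad\text{and}\qquad z=w(\pi(y)).$$
On an inconsistent dataset, every answer is correct.
\end{definition}

Correctness is judged one query at a time. Nothing in the definition requires a key to be reused.

\subsection{Answering Shared Secret Queries with Oblivious Privacy}

\begin{theorem}[Answering Shared Secret Queries]\label{thm:upper}
There is an $(\eps,n^{-r})$-obliviously private mechanism that answers $n^r$ queries from $\Qsec$ with failure probability $1/100$.
\end{theorem}

\begin{proof}
Let $\defect(x)$ be the least size of a set $B\subseteq[n]$ such that, for every group $g$, the strings $w_i(g)$ with $i\in g\setminus B$ are all equal. If $B$ works for $x$, then $B\cup\{i\}$ works after any change to row $i$. So the defect has sensitivity one. The mechanism appears in Figure~\ref{fig:secret}.

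\begin{figure}[ht]
\begin{framed}
\noindent Input: a dataset $x$.
\begin{enumerate}
\item If $\defect(x)+\Lap(2/\eps)>12/\eps$, give a fixed answer to every query.
\item Otherwise draw $y\in\cG$ uniformly, and let $b=\one\big[\sum_{i\le h}c_i(y)+\Lap(2/\eps)>h/2\big]$.
\item On each query $\pi$, let $g=\pi(y)$. Return $(y,b,z)$, where $z$ is the value taken by a strict majority of the strings $(w_i(g))_{i\in g}$, or $0^n$ if there is none.
\end{enumerate}
\end{framed}
\vspace{-4mm}
\caption{$M_{\mathsf{secret}}$}\label{fig:secret}
\end{figure}

On a consistent dataset the test fails with probability $e^{-6}/2$. The bit $b$ can be wrong only if $c_1(y)=\dots=c_h(y)$, and then it is wrong with probability $e^{-\eps h/4}/2\le e^{-6}/2$. If neither failure occurs, all answers are correct.

For privacy, fix queries $\pi_1,\dots,\pi_k$ with $k\le n^r$, and datasets $x\sim x'$ that differ in row $i$. Let $U$ consist of the outcome of the test and, if it passes, the pair $(y,b)$, when the input is $x$. Define $U'$ likewise for $x'$. By composition, $U$ and $U'$ are $(\eps,0)$-close. The transcripts are $f_x(U)$ and $f_{x'}(U')$ for deterministic maps $f_x,f_{x'}$. It suffices to prove
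\begin{equation}\label{eq:same}
\Pr[f_x(U)\ne f_{x'}(U)]\le n^{-r},
\end{equation}
since then $\Pr[f_x(U)\in S]\le\Pr[f_{x'}(U)\in S]+n^{-r}\le e^\eps\Pr[f_{x'}(U')\in S]+n^{-r}$.

The two maps agree when the test fails. If $\defect(x)\ge\sqrt n/4-1$, the test passes with probability $e^{-\Omega(\eps\sqrt n)}\le n^{-r}$, which gives \eqref{eq:same}.

Otherwise, add $i$ to a set attaining $\defect(x)$, obtaining a set $B$ with $|B|\le\sqrt n/4$. If a group $g$ has fewer than $4r$ members in $B$, its other members form a strict majority. They hold a common string, which is the same in $x$ and $x'$. Thus the maps can disagree only if $|\pi_j(y)\cap B|\ge4r$ for some $j$. Each $\pi_j(y)$ is uniform, so this has probability at most
$$k\binom{d}{4r}\left(\frac{|B|}{n}\right)^{4r}\le n^r\cdot2^{8r}\left(\frac1{4\sqrt n}\right)^{4r}=n^{-r}.$$
This proves \eqref{eq:same}.
\end{proof}

\subsection{A Lower Bound for Adaptive Privacy}

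We attack a random consistent dataset. The secrets $w(g)$ are independent and uniform, and $w_i(g)=0^n$ for $i\notin g$. Independently for each $y\in\cG$, draw $\tau_y$ uniformly from $\{0,\dots,h\}$ and set $c_i(y)=\one[i\le\tau_y]$.

\begin{theorem}[Lower Bound for Shared Secret Queries]\label{thm:lower}
Let $M$ answer $k_0$ queries from $\Qsec$ with failure probability $1/20$.
\begin{enumerate}
\item If $M$ is $(1,\frac1{100h})$-obliviously private, then there are an adaptive analyst and a fixed list of $k_0^2$ groups such that, on the random dataset above, some answer contains the secret of a listed group with probability at least $9/10$.
\item For every $\eps'\in(0,1]$, the mechanism $M$ is not $\big(\eps',\,e^{-d\eps'}/(2dk_0^2)\big)$-adaptively private.
\end{enumerate}
\end{theorem}

\begin{proof}
Write $k=k_0$, and denote the answers by $(y_j,b_j,z_j)$. Assume the hypothesis of part~1. We first run $M$ on independent uniform permutations $\pi_1,\dots,\pi_k$.

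\begin{claim}\label{clm:repeat}
With probability at least $9/10$, all answers are correct and some key repeats.
\end{claim}

\begin{proof}[Proof of Claim~\ref{clm:repeat}]
For $i\in[h]$, put $u_i(1)=h-i+1$ and $u_i(0)=-i$, and define
$$Z_i=\sum_{j=1}^k u_i(b_j)\big(\one[\tau_{y_j}=i]-\one[\tau_{y_j}=i-1]\big).$$
A correct answer has either $b_j=1$ and $\tau_{y_j}\ge1$, or $b_j=0$ and $\tau_{y_j}\le h-1$. Writing $\tau=\tau_{y_j}$, its contribution to $\sum_iZ_i$ is $(h-\tau+1)-(h-\tau)=1$ in the first case and $-\tau+(\tau+1)=1$ in the second. So if all answers are correct, then $Z_i\ge k/h$ for some $i$.

Let $S_i$ be the event that the keys are distinct and $Z_i\ge k/h$. Form $x'$ from $x$ by independently redrawing each $\tau_y\in\{i-1,i\}$ uniformly from $\{i-1,i\}$. This changes only row $i$. Suppose we run $M$ on $x'$ but compute $Z_i$ from the original values $\tau_y$. Condition on $x'$ and on a transcript with distinct keys. The original values that were redrawn remain independent and uniform in $\{i-1,i\}$. Hence $Z_i$ is a sum of at most $k$ independent symmetric terms of magnitude at most $h$. By Hoeffding's inequality, $S_i$ has probability at most $e^{-k/(2h^4)}\le1/(300h)$ in this experiment.

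Apply oblivious privacy for each fixed choice of $x$, $x'$, and the queries, and then average. In the run on $x$ we get
$$\Pr[S_i]\le\frac e{300h}+\frac1{100h}\le\frac1{50h}.$$
The probability that all answers are correct and all keys are distinct is therefore at most $1/50$. Finally, $19/20-1/50\ge9/10$.
\end{proof}

Now consider an array of groups $(g_{j,\ell})_{j,\ell\in[k]}$ in which $g_{j,1},\dots,g_{j,k}$ are distinct for each $j$. Such arrays exist because $|\cG|\ge n\ge k$. The array defines an adaptive analyst. In round $j$ she lists the distinct keys $y^{(1)},\dots,y^{(t)}$ seen so far, and submits a uniformly random permutation subject to
$$\pi_j(y^{(\ell)})=g_{j,\ell}\qquad(\ell=1,\dots,t).$$

Suppose the array is itself uniformly random. Its $j$-th row is unused before round $j$, so $\pi_j$ is uniform given the dataset and the preceding transcript. The dataset and transcript thus have the same joint distribution as in Claim~\ref{clm:repeat}. A correct answer in round $j$ with a repeated key has $z_j=w(g_{j,\ell})$ for some $\ell$. By averaging, some fixed array produces such an answer with probability at least $9/10$. This proves part~1.

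For part~2, suppose $M$ is $(\eps',\delta')$-adaptively private with $\delta'=e^{-d\eps'}/(2dk^2)$. Then part~1 applies, so there are a fixed round $j$ and a fixed group $g$ with $\Pr[z_j=w(g)]\ge9/(10k^2)$. Replace the secret of $g$ by an independent string. This changes at most $d$ rows, and on the new dataset $z_j$ equals the original secret with probability $2^{-n}$. Group privacy gives
$$\frac9{10k^2}\le e^{d\eps'}2^{-n}+de^{d\eps'}\delta'\le e^d2^{-n}+\frac1{2k^2},$$
which is false for large $n$.
\end{proof}

\section{Making Any Mechanism Adaptively Private}\label{sec:comp}

We now prove the converse, for arbitrary queries and an arbitrary universe $X$.

\begin{theorem}[From Oblivious to Adaptive Privacy]\label{thm:comp}
Let $n\ge2$, $r,k\in\mathbb N$, and $\eps'\in(0,1]$. Put
$$\Lambda=r\ln(n+1)\qquad\text{and}\qquad\delta'=(k+3)e^{-\eps'r/24}.$$
Let $M$ be an $(\eps,\delta)$-obliviously private mechanism for $k$ queries on $X^n$, where
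$$\eps\le\frac{\eps'}{2000\,r\Lambda^2}\qquad\text{and}\qquad\delta\le(n+1)^{-10r}.$$
Then there is an $(\eps',\delta')$-adaptively private mechanism on $X^n$ whose transcript, for every dataset and every fixed sequence of queries, is within statistical distance $\delta'$ of that of $M$.
\end{theorem}

\subsection{Comparing Two Processes}

We measure the difference between two answer distributions by their squared Hellinger distance and their excess mass:
\begin{align*}
\Hel(P,Q)&=\sum_a\Big(\sqrt{P(a)}-\sqrt{Q(a)}\Big)^2,\\
\Exc_\eta(P,Q)&=\sum_a\big(P(a)-e^\eta Q(a)\big)_++\sum_a\big(Q(a)-e^\eta P(a)\big)_+ .
\end{align*}
Both are symmetric and jointly convex. For a chain of distributions $R_0,\dots,R_m$,
\begin{equation}\label{eq:chain}
\Hel(R_0,R_m)\le m\sum_{\ell=1}^m\Hel(R_{\ell-1},R_\ell),\qquad
\Exc_{m\eta}(R_0,R_m)\le e^{(m-1)\eta}\sum_{\ell=1}^m\Exc_\eta(R_{\ell-1},R_\ell).
\end{equation}
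The first inequality is Cauchy--Schwarz. The second follows from the identity $R_0-e^{m\eta}R_m=\sum_\ell e^{(\ell-1)\eta}(R_{\ell-1}-e^\eta R_\ell)$ and its reverse.

A \emph{process} $P$ generates $k$ answers in order. We write $P_j$ for the distribution of the $j$-th answer, which is a function of the preceding answers, and $P(v)$ for the probability of a prefix $v$. The next two lemmas pass between closeness of whole processes and the sum of their differences along a path. They are proved in Appendix~\ref{app}.

\begin{lemma}[Close Processes Have Small Sums]\label{lem:small}
Let $0<\gamma\le1/10$, $0<\kappa\le1$, and $s>0$. If the outputs of $P$ and $Q$ are $(\gamma,\delta_1)$-close, then a path drawn from $P$ satisfies
$$\sum_{j=1}^k\Hel(P_j,Q_j)\le3\gamma^2s\qquad\text{and}\qquad\sum_{j=1}^k\Exc_{4\gamma}(P_j,Q_j)\le\kappa,$$
except with probability at most $3e^{-s}+16\delta_1/(\gamma^3\kappa)$.
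\end{lemma}

\begin{lemma}[Small Sums Bound the Privacy Loss]\label{lem:filter}
Let $\lambda\ge1$ and $s>0$. Suppose every path satisfies $\sum_j\Hel(P_j,Q_j)\le\rho$ and $\sum_j\Exc_{1/(2\lambda)}(P_j,Q_j)\le\kappa$. Then, except with probability at most $e^{-s}+4\lambda\kappa$, every prefix $v$ of a path drawn from $P$ satisfies
$$P(v)\le e^{20\lambda\rho+s/\lambda}\,Q(v).$$
\end{lemma}

\subsection{The $\Surv$ Algorithm}

Theorem~\ref{thm:comp} is trivial when $\delta'\ge1$, so assume $\eps'r\ge24$. Then $\Lambda\ge r\ge24$. Set
$$\gamma=\frac{\eps'}{1000\Lambda^2},\qquad\rho=48\gamma^2\Lambda,\qquad\kappa=\frac{\gamma e^{-\Lambda}}{\Lambda}.$$
We will use the bounds $1/\gamma\le1000\Lambda^3/24\le e^\Lambda$ and $192\Lambda^2\le e^\Lambda$.

Fix a default element of $X$. For $D\subseteq[n]$, let $x^D$ be $x$ with the rows in $D$ replaced by the default. Given the transcript up to and including the query $q_j$, write
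$$p_t^D=M_{x^D}(\,\cdot\mid q_1,a_1,\dots,q_t)\qquad(t\le j).$$

\begin{definition}[Survivors]
Sets $F,F'\subseteq[n]$ are \emph{compatible in round $j$} if
$$\sum_{t\le j}\Hel(p_t^F,p_t^{F'})\le\rho\qquad\text{and}\qquad\sum_{t\le j}\Exc_{8\gamma}(p_t^F,p_t^{F'})\le\kappa .$$
A set $D$ of size at most $2r$ \emph{survives round $j$} if every two sets $F,F'\supseteq D$ of size at most $2r$ are compatible in round $j$. Let $\Delta_j(x)$ be the least size of a set that survives round $j$.
\end{definition}

Sets of size $2r$ always survive, so $\Delta_j$ is well defined. It can be computed before $q_j$ is answered. A survivor of round $j$ also survives all earlier rounds, so $\Delta_j$ is nondecreasing in $j$. Every superset of a survivor, up to size $2r$, is again a survivor. The algorithm appears in Figure~\ref{fig:surv}.

\begin{figure}[ht]
\begin{framed}
\noindent Input: $x\in X^n$. Draw $\mu,\nu_1,\dots,\nu_k\sim\Lap(6/\eps')$ independently.

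\noindent For $j=1,\dots,k$:
\begin{enumerate}
\item Receive $q_j$ and compute $\Delta_j(x)$.
\item If $\Delta_j(x)+\nu_j\ge r/2+\mu$, or if $\Delta_j(x)>r$, halt.
\item If $\Delta_j(x)=0$, let $D=\emptyset$. Otherwise draw $D$ afresh, uniformly among the survivors of round $j$ that have size at most $r$.
\item Return $a_j\sim p_j^D$.
\end{enumerate}
\end{framed}
\vspace{-4mm}
\caption{$\Surv$. After halting, it gives a fixed answer to all remaining queries.}\label{fig:surv}
\end{figure}

\begin{proof}[Proof of Theorem~\ref{thm:comp}]
Let $\cN$ be the event that $\mu,\nu_1,\dots,\nu_k$ all have magnitude less than $r/4$. It fails with probability at most $(k+1)e^{-\eps'r/24}$. On $\cN$, the noisy test allows the algorithm to continue when $\Delta_j=0$, and halts it when $\Delta_j\ge r$.

\paragraph{Accuracy.}
Fix $x$ and a sequence of queries. For $|F|\le2r$, group privacy shows that the transcripts of $M$ on $x$ and $x^F$ are $(\gamma,4r\delta)$-close. By Lemma~\ref{lem:small}, a run of $M$ on $x$ satisfies
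$$\sum_t\Hel(p_t^\emptyset,p_t^F)\le12\gamma^2\Lambda\qquad\text{and}\qquad\sum_t\Exc_{4\gamma}(p_t^\emptyset,p_t^F)\le\kappa/3,$$
except with probability at most
$$3e^{-4\Lambda}+\frac{192\,r\Lambda e^\Lambda\delta}{\gamma^4}\le3e^{-4\Lambda}+e^{6\Lambda}\delta\le4e^{-4\Lambda}.$$
There are at most $e^{2\Lambda}$ sets $F$, so these bounds hold for all of them except with probability at most $e^{-\Lambda}$. In that case \eqref{eq:chain} with $m=2$ makes every pair compatible, and $\emptyset$ survives every round. As long as $\emptyset$ survives and $\cN$ holds, $\Surv$ samples its answers exactly as $M$ does. Coupling the two runs bounds their statistical distance by $e^{-\Lambda}+\Pr[\neg\cN]\le\delta'$.

\paragraph{Privacy.}
Fix a deterministic adaptive analyst and datasets $x\sim x'$ that differ in row $i$. We compare the two executions along the same transcript, and we let the analyst see the halting time.

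A set containing $i$ survives for $x$ exactly when it survives for $x'$, because $x^F=(x')^F$ for each of its supersets $F$. Adding $i$ to a smallest survivor, when that survivor has size less than $2r$, therefore gives
\begin{equation}\label{eq:sens}
|\Delta_j(x)-\Delta_j(x')|\le1 .
\end{equation}
Let $K_t$ and $K'_t$ be the answer distributions produced by steps 3 and 4 on $x$ and $x'$. Both are defined whenever $\Delta_t(x)<r$.

\begin{claim}\label{clm:harmonic}
Along any transcript with $\Delta_j(x)<r$,
$$\sum_{t\le j}\Hel(K_t,K'_t)\le32\Lambda\rho\qquad\text{and}\qquad\sum_{t\le j}\Exc_{32\gamma}(K_t,K'_t)\le16\Lambda\kappa .$$
\end{claim}

\begin{proof}[Proof of Claim~\ref{clm:harmonic}]
Let $\theta_t(D)$ be the probability that step 3 selects $D$ in round $t$ on input $x$. Order the nonempty sets of size at most $r$ by the number of rounds up to $j$ that they survive, longest first. Whenever the $m$-th set survives, so do those before it, so its weight never exceeds $1/m$. There are at most $e^\Lambda$ such sets. Counting $\emptyset$ separately, we get
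\begin{equation}\label{eq:weights}
\sum_D\max_{t\le j}\theta_t(D)\le2+\Lambda\le2\Lambda .
\end{equation}

Add $i$ to a smallest survivor of round $j$ for $x$, and call the result $D^*$. It has size at most $r$, and it survives round $j$ for both datasets. Consider
$$K_t=\sum_D\theta_t(D)\,p_t^D,\qquad J_t=\sum_D\theta_t(D)\,p_t^{D\cup D^*},\qquad\text{and}\qquad p_t^{D^*}.$$
For each $D$ that receives positive weight, let $t_D\le j$ be the last round in which it does. Since $|D\cup D^*|\le2r$, the sets $D$ and $D\cup D^*$ are compatible in round $t_D$. Convexity and \eqref{eq:weights} yield
$$\sum_{t\le j}\Hel(K_t,J_t)\le\sum_D\Big(\max_{t\le j}\theta_t(D)\Big)\sum_{t\le t_D}\Hel(p_t^D,p_t^{D\cup D^*})\le2\Lambda\rho .$$
The sets $D\cup D^*$ and $D^*$ are compatible in round $j$, so in the same way $\sum_{t\le j}\Hel(J_t,p_t^{D^*})\le2\Lambda\rho$. The corresponding sums of $\Exc_{8\gamma}$ are at most $2\Lambda\kappa$.

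The same argument applies to $x'$, with its own weights and mixtures $K'_t,J'_t$. The distribution $p_t^{D^*}$ is common to both datasets because $i\in D^*$. Apply \eqref{eq:chain} with $m=4$ to the chain $K_t,J_t,p_t^{D^*},J'_t,K'_t$, and sum over $t$. As $e^{24\gamma}\le2$, the claim follows.
\end{proof}

Define processes $K,K'$ that use $K_t,K'_t$ while $\Delta_t(x)<r$, and use one common fixed distribution afterwards. The bounds of Claim~\ref{clm:harmonic} hold along every path of these processes. Apply Lemma~\ref{lem:filter} with $\lambda=1/(64\gamma)$ and $s=\Lambda$. The resulting exponent is
$$20\lambda\cdot32\Lambda\rho+\Lambda/\lambda=480\gamma\Lambda^2+64\gamma\Lambda\le\eps'/2 .$$
Thus a path drawn from $K$ has a prefix $v$ violating
\begin{equation}\label{eq:ratio}
K(v)\le e^{\eps'/2}K'(v)
\end{equation}
with probability at most $e^{-\Lambda}+4\lambda\cdot16\Lambda\kappa=2e^{-\Lambda}$.

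It remains to account for halting. An outcome of $\Surv$ is a sequence $v$ of $j$ answers, followed by a halt if $j<k$. Let $A_x(v)$ be the probability that the noisy tests, applied to the values $\Delta_t(x)$ determined by $v$, continue in rounds $1,\dots,j$ and, if $j<k$, halt in round $j+1$. We use the usual sparse vector argument. By \eqref{eq:sens}, adding $1$ to $\mu$ and, if $j<k$, adding $2$ to $\nu_{j+1}$ maps noise giving this pattern on $x$ to noise giving it on $x'$. Hence $A_x(v)\le e^{\eps'/2}A_{x'}(v)$.

Call $v$ \emph{regular} if $\Delta_t(x)<r$ for all $t\le j$ and \eqref{eq:ratio} holds. For regular $v$ we have $\Delta_t(x')\le r$ for all $t\le j$, so the second halting condition does not interfere on $x'$. On $\cN$, that condition only holds when the noisy test halts too. Therefore
$$\Pr_x[\text{outcome }v\text{ and }\cN]\le K(v)A_x(v)\le e^{\eps'}K'(v)A_{x'}(v)\le e^{\eps'}\Pr_{x'}[\text{outcome }v].$$

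On $\cN$, every answered round has $\Delta_t(x)<r$, so an irregular outcome must violate \eqref{eq:ratio}. The algorithm reaches any prefix $v$ made of such rounds with probability at most $K(v)$. Summing over the shortest violating prefixes shows that $\cN$ and an irregular outcome occur together with probability at most $2e^{-\Lambda}$. For every set $S$ of outcomes, we conclude that
$$\Pr_x[S]\le e^{\eps'}\Pr_{x'}[S]+2e^{-\Lambda}+\Pr[\neg\cN]\le e^{\eps'}\Pr_{x'}[S]+\delta',$$
which completes the proof.
\end{proof}

\subsection{The Price of Adaptive Privacy}

We can now compare the two bounds. Consider all families of search queries for which some $(n^{-1/10},\delta)$-obliviously private mechanism answers $n$ queries on $n$ rows with failure probability $1/100$. Let $\delta^*(n,\delta)$ be the infimum of those $\delta'$ for which every such family has a $(1,\delta')$-adaptively private mechanism answering $n$ queries with failure probability $1/20$.

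\begin{corollary}\label{cor:tight}
There are constants $c,C>0$ such that the following hold for large $n$.
\begin{enumerate}
\item If $\delta\ge n^{-c\ln n}$, then $\delta^*(n,\delta)>1/n$.
\item If $\exp(-n^{1/40})\le\delta\le n^{-C\ln n}$, then $\delta^{C/\ln n}\le\delta^*(n,\delta)\le\delta^{c/\ln n}$.
\end{enumerate}
\end{corollary}

\begin{proof}
Write $\delta=n^{-u}$. Theorems~\ref{thm:upper} and~\ref{thm:lower}, with $\eps=n^{-1/10}$ and $r=\max\{1,\lceil u\rceil\}$, give $\delta^*\ge e^{-8r}/(16rk_0^2)$. Since $k_0^2=O(n^{4/5}\log^2n)$, this implies both lower bounds.

For the upper bound, use Theorem~\ref{thm:comp} with $\eps'=1$ and $r=\lfloor\ln(1/\delta)/(10\ln(n+1))\rfloor\ge u/11$. Its condition on $\eps$ holds because $r\Lambda^2\le n^{3/40}$. It gives $\delta'\le(n+3)e^{-u/264}\le e^{-u/300}$ when $C$ is large, and the failure probability grows by at most $\delta'$.
\end{proof}

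\section{Continual Observation}\label{sec:continual}

Under continual observation, an algorithm receives one record and produces one output in each of $T$ steps. Oblivious privacy compares two fixed streams that differ in one record. For adaptive privacy~\cite{JRSS23}, an adversary chooses each record after seeing the earlier outputs. At one step of her choice she submits two records, of which the algorithm receives one, and her views in the two cases must be $(\eps,\delta)$-close. We again require accuracy only on fixed streams.

\begin{theorem}\label{thm:continual}
Under continual observation, the following hold.
\begin{enumerate}
\item With the parameters of Section~\ref{sec:sep} and $T=n(k_0+1)$, there is a problem that an $(\eps,n^{-r})$-obliviously private algorithm solves with failure probability $1/50$. Every algorithm that solves it with failure probability $1/20$ satisfies both conclusions of Theorem~\ref{thm:lower}.
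\item Theorem~\ref{thm:comp} holds with $n=k=T$.
\end{enumerate}
\end{theorem}

\begin{proof}
For part~1, let each record contain a row and a permutation. The rows in the first $n$ records form a dataset. The remaining records form $k_0$ blocks of length $n$. If all records in a block contain the same permutation, the output at the end of that block must be a correct answer to it. No other output is constrained.

The algorithm starts $M_{\mathsf{secret}}$ on the dataset. At the end of each block it finds the most frequent permutation, breaking ties in a fixed order. It submits that permutation to $M_{\mathsf{secret}}$ if its count plus $\Lap(1/\eps)$ exceeds $3n/4$, and submits the identity otherwise. A unanimous block is rejected with probability at most $e^{-\eps n/4}$, which gives accuracy.

On a fixed stream, the submitted queries are independent of the dataset and of the coins of $M_{\mathsf{secret}}$. So Theorem~\ref{thm:upper} protects the first $n$ records. Changing a later record affects only one block. It changes the largest count by at most one, and it changes the most frequent permutation only if that count is at most $n/2+1$. The submitted query is therefore $(\eps,e^{-\eps(n/4-1)})$-differentially private in that block, and everything else is post-processing.

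Conversely, an algorithm for this problem gives a mechanism for $\Qsec$: feed it the dataset, and then $n$ copies of each query. This preserves accuracy, oblivious privacy, and adaptive privacy, so Theorem~\ref{thm:lower} applies.

For part~2, run $\Surv$ with the stream in place of the dataset and with sets $D\subseteq[T]$. Each $p_t^D$ depends only on the first $t$ records and the earlier outputs, so the algorithm can be run as the records arrive. The accuracy proof is unchanged. For privacy, fix a deterministic adversary. Any sequence of outputs then determines the two streams so far, and they differ in at most one position $i$. Both \eqref{eq:sens} and Claim~\ref{clm:harmonic} are statements about a single transcript, so they remain valid when the streams and $i$ depend on that transcript. The rest of the privacy proof uses adjacency only through these two statements.
\end{proof}

\appendix
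\section{The Comparison Lemmas}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:small}]
Call a prefix \emph{balanced} if each of its prefixes $v$, including itself, satisfies $e^{-2\gamma}Q(v)\le P(v)\le e^{2\gamma}Q(v)$. An \emph{exit} is an unbalanced prefix whose parent is balanced. Let $\zeta$ be the sum of $P(v)+Q(v)$ over all exits.

Let $S$ be the event of passing through an exit with $P(v)>e^{2\gamma}Q(v)$. Then
$$P(S)\le e^\gamma Q(S)+\delta_1\le e^{-\gamma}P(S)+\delta_1,$$
so $Q(S)\le P(S)\le2\delta_1/\gamma$. The other exits are symmetric, and hence $\zeta\le8\delta_1/\gamma$. A path drawn from $P$ is unbalanced with probability at most $\zeta$.

For a balanced prefix $v$ of length $j-1$, let $\zeta(v)$ be the contribution of its children to $\zeta$. Suppose $P(v)>0$. Any answer whose probabilities under $P_j$ and $Q_j$ differ by a factor greater than $e^{4\gamma}$ leads to an exit. Since $P(v)\le2Q(v)$, we get
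$$P(v)\,\Exc_{4\gamma}(P_j,Q_j)\le2\zeta(v).$$
Sum over $v$ and apply Markov's inequality. Balanced paths whose total excess is greater than $\kappa$ have $P$-probability at most $2\zeta/\kappa$.

For the Hellinger sum, put $\sigma=3\gamma^2$ and define
$$G(v)=\sqrt{P(v)Q(v)},\qquad\Psi(v)=\sigma G(v)-\Big(\sqrt{P(v)}-\sqrt{Q(v)}\Big)^2 .$$
We always have $\Psi\ge-(P+Q)$. On balanced prefixes, the inequality $2\cosh\gamma-2\le\sigma/2$ gives $\sigma G/2\le\Psi\le\sigma G$. For a balanced $v$ of length $j-1$, write $H=\Hel(P_j,Q_j)$. Since $\sum_aG(va)=G(v)(1-H/2)$,
$$\sum_a\Psi(va)=\Psi(v)-(1+\sigma/2)G(v)H\le\Psi(v)e^{-H/\sigma}.$$
Let $L(v)$ be the Hellinger sum over the rounds in $v$, and let $\omega(v)=\min\{1,e^{L(v)/\sigma-s}\}$. All children of $v$ have the same value of $\omega$, which is at most $\min\{1,\omega(v)e^{H/\sigma}\}$. Discarding the exits gives
$$\sum_{a:\ va\text{ balanced}}\omega(va)\Psi(va)\le\omega(v)\Psi(v)+\zeta(v).$$
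By induction on the length, the sum of $\omega\Psi$ over complete balanced paths is at most $\sigma e^{-s}+\zeta$. A balanced path with $L>\sigma s$ has $\omega=1$ and $\Psi\ge\sigma e^{-\gamma}P/2\ge\sigma P/3$. These paths therefore have $P$-probability at most $3e^{-s}+\zeta/\gamma^2$.

The three failure probabilities sum to at most
$$3e^{-s}+\zeta\left(1+\frac2\kappa+\frac1{\gamma^2}\right)\le3e^{-s}+\frac{2\zeta}{\gamma^2\kappa}\le3e^{-s}+\frac{16\delta_1}{\gamma^3\kappa},$$
as required.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:filter}]
Call an answer $a$ \emph{large} in round $j$ if $P_j(a)>e^{1/\lambda}Q_j(a)$. For such an answer,
$$P_j(a)-e^{1/(2\lambda)}Q_j(a)\ge\big(1-e^{-1/(2\lambda)}\big)P_j(a)\ge\frac{P_j(a)}{4\lambda}.$$
So $P$ ever produces a large answer with probability at most $4\lambda\kappa$.

For $0\le u\le e^{1/\lambda}$, Taylor's theorem gives
$$u^{1+\lambda}-1-(1+\lambda)(u-1)\le e\lambda^2(u-1)^2\le20\lambda^2(\sqrt u-1)^2,$$
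where we used $e(\sqrt e+1)^2<20$. Thus every answer that is not large and has $Q_j(a)>0$ satisfies
$$P_j(a)\left(\frac{P_j(a)}{Q_j(a)}\right)^{\lambda}\le Q_j(a)+(1+\lambda)\big(P_j(a)-Q_j(a)\big)+20\lambda^2\Big(\sqrt{P_j(a)}-\sqrt{Q_j(a)}\Big)^2 .$$
The right side is also nonnegative for every other answer, and its sum over all answers is $1+20\lambda^2\Hel(P_j,Q_j)$. It follows that
$$Y_j=\prod_{t\le j}\one[a_t\text{ is not large}]\left(\frac{P_t(a_t)}{Q_t(a_t)}\right)^{\lambda}e^{-20\lambda^2\Hel(P_t,Q_t)}$$
is a nonnegative supermartingale under $P$ with $Y_0=1$, where a large answer contributes the factor zero. By the maximal inequality, $Y_j$ ever exceeds $e^s$ with probability at most $e^{-s}$. If it never does, and no answer is large, then every prefix $v$ satisfies $\lambda\ln(P(v)/Q(v))\le s+20\lambda^2\rho$.
\end{proof}

\end{document}
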